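\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{step}{Step}
\newcommand{\EE}{\mathbb{E}}

\title{\bf Reflexivity and sharp exponents for a class of mixed variational problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matei and Sofonea studied a mixed variational problem in a reflexive Banach space $X$, for an operator $A:X\to X'$ which is coercive, uniformly monotone with power $q$, and Lipschitz continuous on bounded sets. We ask whether such an operator, which need not have a potential, already forces $X$ to be reflexive. First, we prove that coercivity and the Lipschitz condition alone make $X$ superreflexive. Next, we replace the Lipschitz condition by a H\"older condition of order $\alpha\in(\frac12,1)$ and prove that reflexivity is forced if and only if $q<2+2\alpha$. The counterexample at the critical exponent is a hysteresis operator on a space of sequences. Finally, we use this operator to construct a mixed problem without solution.
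\end{abstract}

\section{Introduction}

Existence theorems for variational problems make hypotheses on the space and hypotheses on the operator, and the two are not independent. For instance, Borchard and Wachsmuth \cite[Theorem 2.6]{BW} proved that a Banach space which carries a strongly monotone Lipschitz continuous operator is isomorphic to a Hilbert space.

Matei and Sofonea \cite{MS} go beyond Hilbert spaces by replacing the square in the definition of strong monotonicity with a power $q\ge2$, while keeping the Lipschitz condition on bounded sets. They obtain uniqueness, stability and optimization results for the following problem.

\begin{problem}\label{P}
Find $u\in X$ and $\lambda\in\Lambda$ such that, for all $v\in X$ and $\mu\in\Lambda$,
\[
(Au,v-u)+b(v-u,\lambda)+J(u,v-u)\ge(f,\pi(v-u)),\qquad b(u,\mu-\lambda)\le0 .
\]
\end{problem}

The spaces $X,Y,Z$ are real Banach spaces and $(\cdot,\cdot)$ stands for a duality pairing. The data are an operator $A:X\to X'$, a bilinear form $b$ on $X\times Y$ with the inf-sup property, a function $J$ on $X\times X$, a bounded linear map $\pi:X\to Z$, an element $f\in Z'$ and a convex set $\Lambda\subset Y$. Given $0<\alpha\le1$ and $q\ge2$, we work with three conditions on $A$.

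\begin{assumption}\label{co}
$(Au,u)/\|u\|\to\infty$ as $\|u\|\to\infty$.
\end{assumption}

\begin{assumption}\label{ho}
Each bounded set $S\subset X$ admits $L_S>0$ with $\|Au-Av\|\le L_S\|u-v\|^\alpha$ for $u,v\in S$.
\end{assumption}

\begin{assumption}\label{mo}
Each bounded set $S\subset X$ admits $M_S>0$ with $(Au-Av,u-v)\ge M_S\|u-v\|^q$ for $u,v\in S$.
\end{assumption}

The stability theory of \cite{MS} concerns the case $\alpha=1$, with $M_S$ independent of $S$, and it supposes that $X$ is reflexive. Is this last hypothesis a restriction at all, and does the answer depend on having $\alpha=1$? Our main result is the following.

\begin{theorem}\label{main}
Let $\frac12<\alpha\le1$ and $q\ge2$. The following statements are equivalent.

$(i)$ Every Banach space carrying an operator which satisfies Assumptions \ref{co}--\ref{mo} is reflexive.

$(ii)$ Every such space is superreflexive.

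$(iii)$ Either $\alpha=1$ or $q<2+2\alpha$.
\end{theorem}

Thus the critical value of $q$ tends to $4$ as $\alpha\uparrow1$, and is infinite at $\alpha=1$. In Section \ref{s2} we prove that $(iii)$ implies $(ii)$. For $\alpha=1$ the proof uses no monotonicity. In Section \ref{s3} we construct an operator with $q=2+2\alpha$. In Section \ref{s4} we complete the proof of Theorem \ref{main} and show that Problem \ref{P} can be unsolvable for this operator. We make no claim of sharpness for $\alpha\le\frac12$, and in our counterexample $M_S$ does depend on $S$.

We close with a word on earlier work. When $A$ is the derivative of a function, Assumptions \ref{co}--\ref{mo} imply superreflexivity for all $\alpha$ and $q$, by the renorming theorems in \cite[Chapter V]{DGZ} and \cite{BGHV}. Without a potential, the closest result we know is the case $\alpha=1$, $q=2$ treated in \cite{BW}. Our Lipschitz hypothesis easily gives type 2, but type 2 does not imply reflexivity \cite{J78}. Nontrivial Markov type was recently shown to imply superreflexivity \cite{OA}; we do not use that theorem. The Ramsey argument of Section \ref{s2} follows the ideas of Brunel and Sucheston \cite{BS}, and the use of the Hilbert matrix to test a triangular matrix comes from \cite{KP}. The space of Section \ref{s3} is a real interpolation space of the kind studied by Pisier and Xu \cite{PX}. The operator combines the play operators of hysteresis theory \cite{Kr}, an intrinsic time in the sense of Valanis \cite{Va}, and a quadratic correction of the threshold like the one used for nonlinear kinematic hardening \cite{LC}.

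\section{Type and superreflexivity}\label{s2}

We use the following theorem of James \cite{J72}. If $X$ is not superreflexive then, for every $n$, there are $e_1,\dots,e_n$ in the unit ball of $X$ and $f_1,\dots,f_n$ in the unit ball of $X'$ such that $f_j(e_i)=\frac12$ for $j\le i$ and $f_j(e_i)=0$ for $j>i$. We first show that, on suitable averages of these vectors, $A$ is described by one function of a real variable.

\begin{proposition}\label{prof}
Suppose that $X$ is not superreflexive, that Assumption \ref{ho} holds, and that $(Aw,w)\ge c_0>0$ whenever $\frac12\le\|w\|\le2$. Then there is a nonconstant $\alpha$-H\"older function $\phi:[0,1]\to\mathbb R$ with the following property.

Let $1\le m\le k$ be integers and let $s,h,\eta>0$ with $s+mh<1$. There are $w\in X$ and $y_1,\dots,y_k$ in the unit ball such that, for each $I\subset\{1,\dots,k\}$ with $m$ elements, the vector $w_I=w+h\sum_{i\in I}y_i$ has norm at most $3$ and $(Aw_I,y_j)$ is within $\eta$ of
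\[
\phi(\sigma)\ \mbox{ if } j\notin I,\qquad
\frac1h\int_\sigma^{\sigma+h}\phi\ \mbox{ if } j\in I,
\]
where $\sigma=s+h\,\#\{i\in I:i<j\}$.
\end{proposition}

\begin{proof}
Let $L$ be the H\"older constant of $A$ on the ball of radius $3$. Fix a large $N$ and a very long James sequence. For $S=\{i_1<\dots<i_{2N}\}$ put
\[
x_S=\frac1N\big(e_{i_1}+\dots+e_{i_N}-e_{i_{N+1}}-\dots-e_{i_{2N}}\big).
\]
Using $f_{i_{N+1}}$ we see that $\frac12\le\|x_S\|\le2$. Colour each set $T=\{t_0<\dots<t_{2N}\}$ by the bounded numbers $(Ax_{T\setminus\{t_j\}},e_{t_j})$, $0\le j\le 2N$, rounded to multiples of $1/N$. By Ramsey's theorem we can keep $2N^2$ of the vectors so that the colour is constant, and we renumber them. We obtain numbers $\phi_N(j/N)$ such that, for $t\notin S$,
\begin{equation}\label{ram}
|(Ax_S,e_t)-\phi_N(j/N)|\le 1/N,\qquad j=\#\{i\in S:i<t\}.
\end{equation}
Moving $d$ elements of $S$ across $t$, without changing the order within $S$, changes $x_S$ by at most $2d/N$. Hence
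\[
|\phi_N(\sigma)-\phi_N(\sigma')|\le L(2|\sigma-\sigma'|)^\alpha+2/N .
\]
Along a subsequence, $\phi_N$ therefore converges uniformly to an $\alpha$-H\"older function $\phi$ on $[0,2]$.

From now on we use only even indices. If $t\in S$, we may replace $t$ by $t+1$ in $S$, so (\ref{ram}) also holds for $t\in S$, with the additional error $L(2/N)^\alpha$. Summing over $t\in S$ with the signs of $x_S$ and passing to the limit, we get $\int_0^1\phi-\int_1^2\phi\ge c_0$. So $\phi$ is not constant.

Suppose that $\phi$ is not constant on $[0,1]$. Take successive groups of even indices $G_0<G_1<\dots<G_{k+1}$ with
\[
\#G_0=\lfloor sN\rfloor,\quad \#G_1=\dots=\#G_k=\lfloor hN\rfloor,\quad
\#G_{k+1}=2N-\lfloor sN\rfloor-m\lfloor hN\rfloor .
\]
Let $y_j$ be the average of the $e_t$ over $G_j$, and let $S$ be the union of $G_0$, $G_{k+1}$ and the $G_i$ with $i\in I$. Then $x_S=w+N^{-1}\lfloor hN\rfloor\sum_{i\in I}y_i$ with $w$ independent of $I$, and so $\|x_S-w_I\|\le m/N$. The assertion follows by averaging (\ref{ram}) over $t\in G_j$, for $N$ large in the subsequence.

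Otherwise $\phi$ is not constant on $[1,2]$. In that case we enlarge $G_0$ and reduce $G_{k+1}$ by $N$ elements, and we replace $y_j$ by $-y_j$ and $\phi$ by $-\phi(1+\cdot)$.
\end{proof}

We can now treat the Lipschitz case. Below, $\epsilon_1,\epsilon_2,\dots$ are independent random signs.

\begin{theorem}\label{lip}
Under Assumptions \ref{co} and \ref{ho} with $\alpha=1$, the space $X$ has type $2$ and is superreflexive.
\end{theorem}

\begin{proof}
Choose $R>0$ such that $(Ax,x)\ge R$ for $\|x\|=R$, and replace $A$ by $x\mapsto\|x\|A(Rx/\|x\|)$, with value $0$ at $0$. The new operator is Lipschitz on $X$, say with constant $L$, and $(Ax,x)\ge\|x\|^2$. For $U=\sum\epsilon_ix_i$ and $U_i=U-\epsilon_ix_i$ we get
\begin{equation}\label{type}
\EE\|U\|^2\le\EE(AU,U)=\frac12\sum_i\EE\big(A(U_i+x_i)-A(U_i-x_i),x_i\big)\le L\sum_i\|x_i\|^2 .
\end{equation}
This is the type 2 inequality.

Suppose that $X$ is not superreflexive. The function $\phi$ of Proposition \ref{prof} is Lipschitz and nonconstant, so $\phi'(s)$ exists and is nonzero at some $s\in(0,1)$. Fix $m$ and apply the proposition with $k=3m$, $h$ small and $\eta=h^2$. Put
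\[
I(\epsilon)=\{2l-1:\epsilon_l=1\}\cup\{2m+l:\epsilon_l=-1\},\qquad
B_\epsilon=Aw_{I(\epsilon)}-Aw_{I(-\epsilon)},
\]
where $1\le l\le m$. Since $w_{I(\epsilon)}-w_{I(-\epsilon)}=h\sum_l\epsilon_l(y_{2l-1}-y_{2m+l})$, inequality (\ref{type}) gives $\EE\|B_\epsilon\|^2\le4L^3h^2m$. Moreover,
\begin{equation}\label{tri}
(B_\epsilon,y_{2l})=h\phi'(s)(\epsilon_1+\dots+\epsilon_l)+o(h)\quad\mbox{as } h\to0 .
\end{equation}

Let $H$ be the $m\times m$ matrix with $H_{li}=1/(l-i)$ for $l\ne i$ and with zero diagonal. By Hilbert's inequality its Euclidean operator norm is less than $4$. Put $v_\epsilon=\sum_l(H\epsilon)_l\,y_{2l}$, and let $g$ be a standard Gaussian vector. Then
\[
\EE\|v_\epsilon\|^2\le2\,\EE\Big\|\sum_l(Hg)_l\,y_{2l}\Big\|^2
\le32\,\EE\Big\|\sum_lg_l\,y_{2l}\Big\|^2\le32Lm .
\]
The first inequality is Jensen's. The second holds because $H/4$ is a convex combination of orthogonal matrices. The third is (\ref{type}), applied conditionally on the $|g_l|$.

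We now compute $\EE(B_\epsilon,v_\epsilon)$ from (\ref{tri}), apply the Cauchy--Schwarz inequality, divide by $h$ and let $h\to0$. This gives
\[
|\phi'(s)|\sum_{1\le i<l\le m}\frac1{l-i}\le12L^2m .
\]
The sum is of order $m\log m$, which is a contradiction for large $m$.
\end{proof}

Theorem \ref{lip} has two consequences for the stability theory of \cite{MS}. The form $b$ there is separately continuous, hence bounded, and the inf-sup condition makes $\mu\mapsto b(\cdot,\mu)$ an isomorphic embedding of $Y$ in $X'$. So the reflexivity of both $X$ and $Y$ follows from the other hypotheses. Also, $W^{1,r}_0(\Omega)$ contains $\ell^r$ and fails to have type 2 when $r<2$. So the restriction $r\ge2$ in the contact model of \cite{MS} cannot be removed within that theory, whatever the constitutive law.

We turn to H\"older continuous operators.

\begin{theorem}\label{hol}
Under Assumptions \ref{ho} and \ref{mo} with $q<2+2\alpha$, the space $X$ is superreflexive.
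\end{theorem}

\begin{proof}
Suppose not. After subtracting $A0$ from $A$ we may apply Proposition \ref{prof}. Let $L,M$ be the constants for the ball of radius $3$. There are $\ell,c_1>0$ and an open interval $O\subset(0,1-\ell)$ such that $|\phi(s+\ell)-\phi(s)|\ge c_1$ for $s\in O$.

Take $s\in O$, $h=\ell/m$ and $k=4m$. For $i=1,\dots,4$, let $w_i=w_I$ with $I=\{i,i+4,\dots,i+4(m-1)\}$. Put
\[
T(s)=2\int_s^{s+\ell}\phi-h\sum_{l=1}^m\big[\phi(s+(l-1)h)+\phi(s+lh)\big].
\]
Up to errors of at most $4\eta$, the proposition gives
\begin{align*}
(Aw_i-Aw_j,w_i-w_j)&=T(s)\qquad(i\ne j),\\
(Aw_1-Aw_3,w_2-w_4)&=h\big(\phi(s+\ell)-\phi(s)\big).
\end{align*}
The first relation bounds $\|w_1-w_3\|$ and $\|w_2-w_4\|$ through Assumption \ref{mo}. We insert these bounds in the second relation and let $\eta\to0$. It follows that $T(s)\ge0$ and
\begin{equation}\label{T}
c_1h\le L\big(T(s)/M\big)^{(1+\alpha)/q}\qquad(s\in O).
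\end{equation}

Fix a smooth probability density $\chi$ with compact support in $O$. By a change of variables, $\int T\chi$ is a sum of $m$ integrals of translates of $\phi$ against
\[
2\int_0^h\chi(\sigma-t)\,dt-h\big[\chi(\sigma)+\chi(\sigma-h)\big].
\]
This is twice an error of the trapezoidal rule, so it is $O(h^3)$ uniformly in $\sigma$. Hence $\int T\chi=O(h^2)$. Comparing with (\ref{T}) as $m\to\infty$, we find $q/(1+\alpha)\ge2$, contrary to the hypothesis.
\end{proof}

\section{Hysteresis and sharpness}\label{s3}

In this section $\frac12<\alpha<1$ and $p=1+1/\alpha$. Thus $2<p<3$, and the conjugate exponent is $p'=1+\alpha$. The letter $C$ denotes constants depending at most on $p$.

Let $E$ be the space of eventually constant real sequences $x=(x_n)_{n\ge0}$ with $x_0=0$, and write $\Delta x_n=x_n-x_{n-1}$. For a set $T$ of indices and $s\ge1$ put
\[
|x|_{s,T}=\sup\Big\{\Big(\sum_i|x_{t_i}-x_{t_{i-1}}|^s\Big)^{1/s}:\ t_0<t_1<\dots<t_k\mbox{ in }T\Big\}.
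\]
We omit $T$ when it contains all indices. For $\delta\ge0$ and $s>1$ put
\[
V_\delta(x)=\min\{|w|_1:w\in E,\ \|x-w\|_\infty\le\delta\},\qquad
\|x\|_s^s=\int_0^\infty V_\delta(x)\,\delta^{s-2}\,d\delta .
\]
The quantity $V_\delta(x)$ is nonincreasing in $\delta$, vanishes for $\delta\ge\|x\|_\infty$, and satisfies $V_{\delta+\delta'}(x+y)\le V_\delta(x)+V_{\delta'}(y)$. The function $\|\cdot\|_s^s$ is convex, even, $s$-homogeneous and positive off $0$, so $\|\cdot\|_s$ is a norm. We denote by $X_p$ the completion of $(E,\|\cdot\|_p)$. We need the following standard inequalities.

\begin{proposition}\label{norms}
For $x,h\in E$, $\delta>0$ and $2\le s\le3$,
\[
\|x\|_\infty\le|x|_s\le C\|x\|_s,\quad
V_\delta(x)\le\delta^{1-s}|x|_s^s,\quad
\Big|\sum_nh_n\Delta x_n\Big|\le C\|h\|_p\|x\|_{p'} .
\]
\end{proposition}

\begin{proof}
For the first assertion, integrate $V_\delta(x)\ge\sum_i(|x_{t_i}-x_{t_{i-1}}|-2\delta)_+$. For the second, let $w$ keep its value until it differs from $x$ by more than $\delta$, and then let it jump to $x$.

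For the third, let $h^k$ realize $V_{2^k}(h)$, $k\in\mathbb Z$, and put $d^k=h^k-h^{k+1}$. Then $h=\sum_kd^k$ uniformly, $\|d^k\|_\infty\le3\cdot2^k$ and $|d^k|_1\le2V_{2^k}(h)$. Split $x$ optimally at the level $\delta_k=2^{k(p-1)}$, and sum by parts in the uniformly small piece. Since $2^k=\delta_k^{p'-1}$, we get
\[
\Big|\sum_nd^k_n\Delta x_n\Big|\le3\,\delta_k^{p'-1}V_{\delta_k}(x)+4\cdot2^{k(p-1)}V_{2^k}(h).
\]
The sum over $k$ is at most $C(\|x\|_{p'}^{p'}+\|h\|_p^p)$, and we conclude by homogeneity.
\end{proof}

We now describe the hysteresis system. Fix an integer $K\ge1$ and a number $0<\varepsilon\le1/24$. For the rest of this section the letters $a,b,c$ denote scales in $\{2^k:|k|\le K\}$. We put
\[
a_0=2^{-K},\qquad D_{ab}=\max(a/b,b/a),\qquad\kappa_{ab}=D_{ab}^{-6}.
\]
Given an input $x\in E$, we look for sequences $\xi^a,m^b$ which vanish at $n=0$ and satisfy, for $n\ge1$,
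\begin{align}
&\xi_n^a\mbox{ is the point of }[x_n-r_n^a,\,x_n+r_n^a]\mbox{ nearest to }\xi^a_{n-1},\label{s-1}\\
&\Delta m_n^b=v_n^b\,\nu_n^b,\label{s-2}
\end{align}
where $v^b=x-m^b$ and
\begin{equation}\label{s-3}
\nu_n^b=\kappa_{a_0b}+\sum_a\frac{\kappa_{ab}}{a}|\Delta\xi_n^a|,\qquad
r_n^a=a-\frac\varepsilon2\,a^{1-p}\sum_b\kappa_{ab}\,b^{p-2}(v_n^b)^2 .
\end{equation}
We require of a solution that $\frac34a\le r_n^a\le a$. The output is
\[
P^K(x)=\sum_aa^{p-2}(\xi^a+\varepsilon m^a).
\]
So $\xi^a$ is a play with threshold $r^a$, and $m^b$ follows the input at a speed set by the motion of the plays. The quadratic term in $r^a$ is chosen to cancel the one term of uncertain sign in the next proof. When a second input $y$ is present, its solution is marked with a tilde.

\begin{proposition}\label{sys}
The system has a unique solution. Each of its entries depends continuously on the input, and $|v_n^b|\le3b$. For two inputs $x,y$ and every $N$,
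\begin{equation}\label{gain}
\sum_{n\le N}(x_n-y_n)\,\Delta\big(P^K(x)-P^K(y)\big)_n\ge\frac\varepsilon2\,G,
\end{equation}
where $G=\sum_bb^{p-2}\sum_{n\le N}(v_n^b-\tilde v_n^b)^2(\nu_n^b+\tilde\nu_n^b)$.
\end{proposition}

\begin{proof}
Suppose that $|\xi^b_{n-1}-m^b_{n-1}|\le2b$ for all $b$, as is the case for $n=1$. Any choice of $r_n^a\in[\frac34a,a]$ determines $\xi_n$, $\nu_n$ and $m_n$ continuously. If $\xi_n^b-m_n^b>2b$, then $v_n^b>b$ and $\Delta m_n^b\ge b\nu^b_n\ge|\Delta\xi_n^b|$, which contradicts the bound at time $n-1$. By symmetry, $|\xi_n^b-m_n^b|\le2b$, and so $|v_n^b|\le3b$. Since $\sum_bD_{ab}^{-3}\le9/7$, formula (\ref{s-3}) returns thresholds in $[\frac34a,a]$. Brouwer's theorem now gives a solution at time $n$.

Put $z=x-y$, $\zeta^a=\xi^a-\tilde\xi^a$ and $\varphi^b=m^b-\tilde m^b$. At each time we have $(x-\xi^a)\Delta\xi^a=r^a|\Delta\xi^a|$ and $|x-\xi^a|\le r^a$, and likewise for $y$. Together with (\ref{s-2}) this gives
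\begin{align*}
(z-\zeta^a)\Delta\zeta^a&\ge(r^a-\tilde r^a)\big(|\Delta\xi^a|-|\Delta\tilde\xi^a|\big),\\
(z-\varphi^b)\Delta\varphi^b&=\tfrac12(v^b-\tilde v^b)^2(\nu^b+\tilde\nu^b)
+\tfrac12\big((v^b)^2-(\tilde v^b)^2\big)(\nu^b-\tilde\nu^b).
\end{align*}
Multiply the first line by $a^{p-2}$ and the second by $\varepsilon b^{p-2}$, and sum over the scales. By (\ref{s-3}), the right side of the first line cancels the last term of the second.

Moreover, $\sum_{n\le N}w_n\Delta w_n\ge\frac12\sum_{n\le N}(\Delta w_n)^2$ whenever $w_0=0$. Applying this to $\zeta^a$ and $\varphi^b$, we obtain (\ref{gain}), with positive multiples of all $(\Delta\zeta_n^a)^2$ and $(\Delta\varphi_n^b)^2$ added on the right. Taking $x=y$ proves uniqueness. Continuity follows, since the solution is locally bounded and its graph is closed.
\end{proof}

We now fix a horizon $N$ and regard all sequences as constant after time $N$. For an integer interval $I=[k,l]\subset[0,N]$ write $\nu^b(I)=\sum_{k<n\le l}\nu_n^b$. Then
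\begin{equation}\label{b1}
|\xi^b|_{1,I}\le b\,\nu^b(I),\qquad|m^b|_{1,I}\le3b\,\nu^b(I),\qquad
\nu_n^c\le D_{bc}^6\,\nu_n^b .
\end{equation}
If $\|x-w\|_\infty\le a/2$, then $w_n$ lies in the interval in (\ref{s-1}), so
\[
|\Delta\xi_n^a|+|\xi_n^a-w_n|=|\xi_{n-1}^a-w_n|\le|\xi_{n-1}^a-w_{n-1}|+|\Delta w_n| .
\]
Summation gives $|\xi^a|_1\le V_{a/2}(x)$. With $w=\xi^b$ it also gives $|\xi^a|_{1,I}\le|\xi^b|_{1,I}+2a$ for $a>b$. We use this for the terms $a>b$ of $\nu^c$, and we use $\kappa_{ac}\le\kappa_{ab}$ for $a\le b\le c$, to find
\begin{equation}\label{b2}
\nu^c(I)\le C\big(1+\nu^b(I)\big)\qquad\mbox{for }c\ge b .
\end{equation}
Put $W_b(x)=b\,\nu^b([0,N])$. For $s\in\{p-1,p\}$ we have $\sum_b\kappa_{ab}b^s\le Ca^s$, and therefore
\begin{equation}\label{b3}
\sum_bb^{s-1}W_b(x)\le C\Big(Na_0^s+\sum_aa^{s-1}V_{a/2}(x)\Big)\le C\big(Na_0^s+\|x\|_s^s\big).
\end{equation}

The next estimate is the main technical point.

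\begin{proposition}\label{lipvar}
There are absolute constants $\varepsilon$ and $C$ such that, for all $K,N,a$, all inputs $x,y$, and $s\in\{2,3\}$,
\[
|\xi^a-\tilde\xi^a|_s+|m^a-\tilde m^a|_s\le C|x-y|_s .
\]
\end{proposition}

\begin{proof}
We argue in four steps. All constants in this proof are absolute; in particular they do not depend on $\varepsilon\le1/24$.

\begin{step}
We linearize the system.
\end{step}
Put $z=x-y$ and consider the inputs $y+\theta z$, $0\le\theta\le1$. The solution is a continuous semialgebraic function of $\theta$. A semialgebraic function of one variable is of class $C^1$, with locally constant sign, off a finite set \cite{BCR}. So it suffices to bound the $\theta$-derivatives, denoted by dots, at a point near which the solution is $C^1$ and all the signs $\rho_n^a=\operatorname{sgn}\Delta\xi_n^a\in\{-1,0,1\}$ are constant. From here on $x$ denotes the input at such a point.

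Let $T^a=\{0\}\cup\{n:\rho_n^a\ne0\}$ and $g^{ab}=\rho^av^b$, with $g^{ab}_0=0$. We have $\xi_n^a=x_n-\rho_n^ar_n^a$ when $\rho_n^a\ne0$. Hence $\Delta\dot\xi^a=0$ off $T^a$, and
\begin{equation}\label{l1}
\dot\xi^a=z+\varepsilon\sum_b\kappa_{ab}\,a^{1-p}b^{p-2}g^{ab}\dot v^b\qquad\mbox{on }T^a .
\end{equation}
Equation (\ref{s-2}) reads $(1+\nu_n^b)v_n^b=v_{n-1}^b+\Delta x_n$. Differentiation gives
\begin{equation}\label{l2}
(1+\nu_n^b)\dot v_n^b=\dot v_{n-1}^b+\Delta\psi^b_n,\qquad
\psi_n^b=z_n-\sum_a\frac{\kappa_{ab}}a\sum_{j\le n}g_j^{ab}\Delta\dot\xi_j^a .
\end{equation}

For fixed $b$, divide $[0,N]$ into windows $I_i=[n_{i-1},n_i]$. Here $n_0=0$, and $n_i$ is the first $n$ with $\nu^b([n_{i-1},n])\ge1$, or $N$ if there is none.

\begin{step}
We show that, on each window,
\begin{equation}\label{gvar}
\|g^{ab}\|_\infty\le3b,\qquad|g^{ab}|_{1,T^a\cap I_i}\le CbD_{ab}^6 .
\end{equation}
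\end{step}
The first bound is known, and it allows us to discard the endpoints of $I_i$. Put $T=T^a\cap(n_{i-1},n_i)$ and $I=[n_{i-1},n_i-1]$, so that $\nu^b(I)<1$.

Suppose that $\rho^a$ has opposite signs at consecutive points $t<t'$ of $T$. Then $|x_t-x_{t'}|\ge3a/2$. If $a>a_0$, it follows that $\xi^{a/2}$ changes by at least $a/2$, whence $\nu^a([t,t'])\ge2^{-6}$. If $a=a_0$, the same bound follows from the constant term in (\ref{s-3}). Thus $\rho^a$ changes sign at most $64\nu^a(I)$ times along $T$. Since $x=\xi^a+\rho^ar^a$ on $T$, we have
\[
|x|_{1,T}\le Ca\,\nu^a(I)+|r^a|_{1,T}.
\]
By (\ref{s-3}), (\ref{b1}) and $|v^c|\le3c$,
\[
|r^a|_{1,T}\le3\varepsilon\sum_c\kappa_{ac}(c/a)^{p-1}\big(|x|_{1,T}+3c\,\nu^c(I)\big).
\]
The total coefficient of $|x|_{1,T}$ is less than $\frac12$. In the remaining terms we use $\kappa_{ac}\nu^c(I)\le\nu^a(I)$ for $c\le a$, and (\ref{b2}) for $c>a$. This gives $|x|_{1,T}\le Ca(1+\nu^a(I))$. Consequently,
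\[
|g^{ab}|_{1,T}\le|x|_{1,T}+|m^b|_{1,I}+Cb\,\nu^a(I)\le C(a+b)\big(1+\nu^a(I)\big).
\]
Finally, $\nu^a(I)\le D_{ab}^6$ for $a\le b$, and $\nu^a(I)\le C$ for $a>b$. This proves (\ref{gvar}).

\begin{step}
Put $H=\max_a|\dot\xi^a|_s$ and $B_i=\max_{I_i}|\dot v^b|+|\dot v^b|_{s,I_i}$. We show that
\begin{equation}\label{Bi}
\Big(\sum_iB_i^s\Big)^{1/s}\le C\big(|z|_s+H\big).
\end{equation}
\end{step}
Write $g=g^{ab}$ as $\int_0^{3b}(1_{\{g>t\}}-1_{\{g<-t\}})\,dt$. Let $k(t)$ be the total number of runs of consecutive points of $T^a\cap I_i$ which make up these two level sets. By (\ref{gvar}), $\int_0^{3b}k(t)\,dt\le CbD_{ab}^6$.

If $g$ is replaced by the integrand, the partial sums of $g\,\Delta\dot\xi^a$ consist of at most $k(t)$ nonoverlapping pieces of $\pm\dot\xi^a$. By H\"older's inequality their $s$-variation on $I_i$ is at most $k(t)^{1-1/s}|\dot\xi^a|_{s,I_i}$. By Jensen's inequality, $\int_0^{3b}k(t)^{1-1/s}dt\le CbD_{ab}^{6-6/s}$. Therefore
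\[
F_i:=|\psi^b|_{s,I_i}\le|z|_{s,I_i}+C\sum_aD_{ab}^{1-6/s}\,|\dot\xi^a|_{s,I_i}.
\]
We have $1-6/s\le-1$, and $\sum_i|w|_{s,I_i}^s\le|w|_s^s$ for every $w$. Hence $(\sum_iF_i^s)^{1/s}\le|z|_s+CH$.

For $k<n$, the solution of (\ref{l2}) is
\[
\dot v_n^b=\Pi_{k+1,n}\,\dot v_k^b+\sum_{j=k+1}^n\Pi_{j,n}\,\Delta\psi^b_j,\qquad
\Pi_{j,n}=\prod_{l=j}^n(1+\nu_l^b)^{-1}.
\]
The weights increase with $j$ and are at most $1$. By Abel summation, the last sum has modulus at most $\max_{k\le j\le n}|\psi^b_n-\psi^b_j|$. Over any window but the last, the product is at most $\frac12$, so $|\dot v_{n_i}^b|\le\frac12|\dot v_{n_{i-1}}^b|+F_i$. On every window,
\[
\max_{I_i}|\dot v^b|\le|\dot v_{n_{i-1}}^b|+F_i,\qquad
|\dot v^b|_{s,I_i}\le2\max_{I_i}|\dot v^b|+F_i .
\]
For the second inequality we used that $1-\Pi_{k+1,n}\le\min(1,\nu^b([k,n]))$, and that these minima add up to at most $2$ over any partition of $I_i$. Since $\dot v^b_0=0$, taking $\ell^s$ norms in $i$ proves (\ref{Bi}).

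\begin{step}
We close the estimate.
\end{step}
Separating the increments inside a window from those between windows, we have for any $w$ and $T$
\[
|w|_{s,T}^s\le\sum_i\Big(|w|_{s,T\cap I_i}^s+2^s\max_{T\cap I_i}|w|^s\Big).
\]
Also, (\ref{gvar}) implies $|g^{ab}|_{s,T^a\cap I_i}\le CbD_{ab}^{6/s}$. So (\ref{Bi}) yields
\[
|\dot v^b|_s\le C\big(|z|_s+H\big),\qquad
|g^{ab}\dot v^b|_{s,T^a}\le CbD_{ab}^{6/s}\big(|z|_s+H\big).
\]
We insert this in (\ref{l1}). Since $|\dot\xi^a|_s=|\dot\xi^a|_{s,T^a}$ and $\kappa_{ab}(b/a)^{p-1}D_{ab}^{6/s}\le D_{ab}^{-1}$, we obtain
\[
H\le|z|_s+C\varepsilon\big(|z|_s+H\big).
\]
For small $\varepsilon$ this gives $H\le3|z|_s$, and then $|\dot m^b|_s=|z-\dot v^b|_s\le C|z|_s$. Integration in $\theta$ completes the proof.
\end{proof}

We fix this value of $\varepsilon$. Let $e^n\in E$ be the indicator of $\{n,n+1,\dots\}$, $n\ge1$. The norm $\|e^n\|_p$ does not depend on $n$.

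\begin{theorem}\label{ex}
Let $q=2+2\alpha$. There is an operator $A:X_p\to X_p'$ with $A0=0$ such that, for $x\ne y$ and $R=\|x\|_p+\|y\|_p$,
\begin{align}
\|Ax-Ay\|&\le CR^{p-1-\alpha}\|x-y\|_p^\alpha,\label{A1}\\
(Ax-Ay,x-y)&\ge C^{-1}R^{p-q}\|x-y\|_p^q .\label{A2}
\end{align}
Moreover, $(Ax,e^n)\to0$ as $n\to\infty$ for every $x\in X_p$.
\end{theorem}

\begin{proof}
\setcounter{step}{0}
Let $x\ne y$ in $E$ be constant after time $N$, and put $z=x-y$. Take $K$ so large that $Na_0^p\le R^p$. By (\ref{b3}), the numbers $W_b=W_b(x)+W_b(y)$ satisfy
\begin{equation}\label{W}
\sum_bb^{p-1}W_b\le CR^p .
\end{equation}

\begin{step}
We estimate $Q=P^K(x)-P^K(y)$ from above.
\end{step}
For $\delta>0$ write $z=z'+z''$ with $|z'|_1=V_\delta(z)$ and $\|z''\|_\infty\le\delta$. Then $V_\tau(z')\le V_\delta(z)$ for all $\tau$, and $V_\tau(z')\le V_{\tau-\delta}(z)$ for $\tau>\delta$. Also, $V_\tau(z'')\le2V_\tau(z)$ for $\tau\le\delta$, and $V_\tau(z'')=0$ for $\tau>\delta$. By Proposition \ref{norms}, $\delta^{-1}|z'|_2^2+\delta^{-2}|z''|_3^3\le C\,\Theta(\delta)$, where
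\[
\Theta(\delta)=V_\delta(z)+\frac1\delta\int_\delta^\infty V_\tau(z)\,d\tau+\frac1{\delta^2}\int_0^\delta V_\tau(z)\,\tau\,d\tau .
\]
Since $2<p<3$, Fubini's theorem gives $\int_0^\infty\Theta(\delta)\delta^{p-2}d\delta\le C\|z\|_p^p$.

Let $\Gamma,t>0$ and $\delta=t\,\Gamma^{2-p}$. Apply Proposition \ref{lipvar} to the inputs $y,y+z'$ with $s=2$, and to the inputs $y+z',x$ with $s=3$. The part of $Q$ coming from the scales $a\le\Gamma t$ then splits as $U'+U''$, with
\[
|U'|_2\le C(\Gamma t)^{p-2}|z'|_2,\qquad|U''|_3\le C(\Gamma t)^{p-2}|z''|_3 .
\]
To both pieces we apply the second assertion of Proposition \ref{norms} at the level $t^{p-1}=(\Gamma t)^{p-2}\delta$. For the other scales we use (\ref{b1}). This gives
\[
V_{2t^{p-1}}(Q)\le C(\Gamma t)^{p-2}\Theta(t\,\Gamma^{2-p})+C\sum_{a>\Gamma t}a^{p-2}W_a .
\]
The integral of the left side in $t$ is a constant multiple of $\|Q\|_{p'}^{p'}$. Hence, by (\ref{W}),
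\[
\|Q\|_{p'}^{p'}\le C\big(\Gamma^{p(p-2)}\|z\|_p^p+\Gamma^{-1}R^p\big).
\]
The choice $\Gamma=(R/\|z\|_p)^{p/(p-1)^2}$ yields
\begin{equation}\label{Q}
\|Q\|_{p'}\le CR^{p-1-\alpha}\|z\|_p^\alpha .
\end{equation}

\begin{step}
We estimate the quantity $G$ in (\ref{gain}) from below.
\end{step}
For $b<2^K$ put
\[
z^b=(m^b-\tilde m^b)-(m^{2b}-\tilde m^{2b})=(v^{2b}-\tilde v^{2b})-(v^b-\tilde v^b),
\]
and let $\gamma_b=\sum_{n\le N}(z_n^b)^2|\Delta z_n^b|$. The rates $\nu_n^b$ and $\nu_n^{2b}$ are comparable, by (\ref{b1}). So the first expression for $z^b$ gives $|\Delta z_n^b|\le Cb(\nu_n^b+\tilde\nu_n^b)$ and $|z^b|_1\le CW_b$. The second expression then gives
\[
\sum_bb^{p-3}\gamma_b\le CG .
\]
The sequence $(\pm z^b-\delta)_+$ is nonnegative and starts at $0$, so its variation is at most twice its total increase. It increases only at times when $\pm z^b_n>\delta$. Approximating $z^b$ by $(z^b-\delta)_+-(-z^b-\delta)_+$, we obtain $V_\delta(z^b)\le2\gamma_b/\delta^2$.

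Let $\hat z=\sum_bz^b$, $\eta=(3-p)/4$ and $\Gamma>0$. The levels $\delta\,(b/(\Gamma\delta))^\eta$, for $b\le\Gamma\delta$, add up to at most $C\delta$. Therefore
\[
V_{C\delta}(\hat z)\le2\sum_{b\le\Gamma\delta}\gamma_b\,\delta^{-2}(\Gamma\delta/b)^{2\eta}+C\sum_{b>\Gamma\delta}W_b .
\]
Integration against $\delta^{p-2}d\delta$ gives $\|\hat z\|_p^p\le C(\Gamma^{3-p}G+\Gamma^{1-p}R^p)$. We optimize in $\Gamma$ and recall that $q=2p/(p-1)$, to find
\begin{equation}\label{G}
G\ge C^{-1}R^{p-q}\|\hat z\|_p^q .
\end{equation}
The sum defining $\hat z$ telescopes, and $z-\hat z=(v^{a_0}-\tilde v^{a_0})+(m^{1/a_0}-\tilde m^{1/a_0})$. By (\ref{b1}) and (\ref{W}), its sup norm is at most $6a_0+CR^pa_0^{p-1}$. So $\hat z\to z$ as $K\to\infty$ with $N$ fixed.

\begin{step}
We pass to the limit.
\end{step}
The numbers $P_n^K(x)$ do not depend on the horizon $N\ge n$. By (\ref{b1}) and (\ref{b3}) with $s=p-1$,
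\[
\sum_{n\le N}|\Delta P^K_n(x)|\le C\big(Na_0^{p-1}+\|x\|_{p-1}^{p-1}\big).
\]
Let $P_n(x)$ be the limit of $P_n^K(x)$ along a fixed free ultrafilter in $K$. Then $\sum_n|\Delta P_n(x)|<\infty$, and we define
\[
(Ax,h)=\sum_{n\ge1}h_n\,\Delta P_n(x)\qquad(x,h\in E).
\]
Clearly $A0=0$ and $(Ax,e^n)\to0$.

Let first $K\to\infty$ and then $N\to\infty$. Inequality (\ref{Q}) and the third assertion of Proposition \ref{norms} give (\ref{A1}) on $E$; with $y=0$ they also show that $Ax\in X_p'$. Inequalities (\ref{gain}) and (\ref{G}) give (\ref{A2}) on $E$. By (\ref{A1}), the operator extends continuously to $X_p$, and both inequalities persist. So does the convergence $(Ax,e^n)\to0$, because the sequence $\{e^n\}$ is bounded.
\end{proof}

\section{An example}\label{s4}

Let $\frac12<\alpha<1$, and let $X=X_p$ and $A$ be as in Theorem \ref{ex}. Since $p-1-\alpha>0$ and $p<q$, the operator satisfies Assumptions \ref{ho} and \ref{mo} with $q=2+2\alpha$. Taking $y=0$ in (\ref{A2}) gives $(Ax,x)\ge C^{-1}\|x\|_p^p$, so Assumption \ref{co} holds as well.

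By Proposition \ref{norms}, the coordinates $v\mapsto v_n$ extend to uniformly bounded functionals on $X$. By density, $\pi v=\lim_nv_n$ exists for every $v\in X$ and defines a bounded functional.

\begin{proof}[Proof of Theorem \ref{main}]
Theorems \ref{lip} and \ref{hol} show that $(iii)$ implies $(ii)$, and $(ii)$ implies $(i)$. Suppose that $(iii)$ fails. Assumption \ref{mo} for one exponent implies it for all larger exponents, so it is enough to check that $X_p$ is not reflexive. A weak cluster point $v$ of the bounded sequence $\{e^n\}$ would satisfy $v_k=0$ for all $k$ and $\pi v=1$. This is impossible, so $(i)$ fails.
\end{proof}

We complete the data of Problem \ref{P} by taking
\[
Y=Z=\mathbb R,\qquad b(v,\mu)=\mu v_1,\qquad\Lambda=[-1,1],\qquad J=0,\qquad f=1 .
\]

\begin{theorem}
These data satisfy all the hypotheses of the existence result \cite[Theorem 1]{MS} except the reflexivity of $X$, and Problem \ref{P} has no solution.
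\end{theorem}

\begin{proof}
The operator $A$ is continuous, coercive and monotone, so Assumptions 1--3 of \cite{MS} hold with $h=0$. The form $b$ is bounded, and it has the inf-sup property because $v\mapsto v_1$ is a nonzero functional. The conditions on $J$, $f$, $\Lambda$ and $\pi$ are immediate.

If $(u,\lambda)$ were a solution, the choices $v=u\pm e^n$ would give $(Au,e^n)=1$ for all $n\ge2$. This contradicts the last assertion of Theorem \ref{ex}.
\end{proof}

\end{document}
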